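\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Self-Seeded Mosaics of Designs for Semantic Security\\ on Quantum Wiretap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modular wiretap codes combine an arbitrary public code with a security function. The function normally needs a seed, whose transmission costs rate. We remove this cost. Consider $N$ codewords of $b$ bits, each of which separately leaks at most $t$ qubits. If $N\geq\max\{2,C(b-t)/t\}$, where $C$ is an absolute constant, an explicit polynomial-time security function without any seed carries $N(b-t)-2\log(1/\epsilon)-O(N)$ bits with semantic security $\epsilon$, for all $\epsilon\geq CN2^{-t/C}$. The leading term is optimal, and the condition on $N$ is necessary up to a constant factor. The theorem holds more generally for product classical-quantum channels of any finite dimension with bounded R\'enyi radius. On a memoryless wiretap channel, it achieves every rate below the difference of the receiver's and the eavesdropper's Holevo information. If the latter is positive, the number of codewords is independent of the gap. The seed of a mosaic of designs is computed by a non-malleable extractor from the same local randomness to which the mosaic is applied.
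\end{abstract}

\tableofcontents

\section{Introduction}

We consider a sender who wants to reach a legitimate receiver while an eavesdropper collects quantum states depending on the channel input. This is the classical-quantum version of Wyner's wiretap channel \cite{Wyn}, whose secrecy capacity was found in \cite{CWY} and \cite{De}. Our criterion is semantic security \cite{BTV}: the eavesdropper's state must be almost the same for all messages.

A modular code achieves this by placing a classical security function above a public transmission code. The attraction is universality. One function serves every public code and every eavesdropper of a given strength. Such functions have been obtained from hashing \cite{BT,HM,TV}, from Ramanujan graphs \cite{WB1,BCDFW}, and from mosaics of combinatorial designs \cite{WB2}. Our starting point is the work of Boche, Cai and Wiese \cite{BCW}, which treats mosaics in the presence of a quantum eavesdropper.

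These functions require a random seed known to both legitimate parties. Fixing a good seed is neither constructive nor universal. The usual remedy is to transmit the seed separately and reuse it for many codewords \cite{BT,TV,WB1,BCDFW,BCW,HMW}. Suppose that $N$ codewords are sent, that each holds $b$ bits, and that each leaks $t$ bits or qubits. If one codeword is spent on the seed, at most about $(N-1)(b-t)$ bits remain for the message. The rate of the seeded code is recovered only as $N\to\infty$.

In this work we show that this loss is unnecessary. We give an explicit seedless function which carries
\[
N(b-t)-2\log(1/\epsilon)-O(N)
\]
bits as soon as $N\geq\max\{2,C(b-t)/t\}$, provided that the security level $\epsilon$ is above a floor which is exponentially small in $t$ (Corollary \ref{cor:qubits}). In particular, two codewords suffice against a sufficiently strong eavesdropper. Conversely, this rate requires $N-1\geq(b-t)/t$ asymptotically (Proposition \ref{prop:converse}).

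The general statement is Theorem \ref{thm:main}. It applies whenever the eavesdropper's channel is a product over the codewords, and it does not depend on her dimension. Its main term is, up to a constant factor, the bound that one obtains for a mosaic acting on all $N$ codewords with a seed supplied for free. On memoryless channels with positive leakage rate, a fixed number of codewords then suffices to approach the difference of the Holevo informations (Corollary \ref{cor:rate}).

The construction is circular. The sender draws the local randomness $r$ of the randomized inverse, computes the seed as $s=T(r)$, and applies the mosaic with this seed to the same $r$. The receiver decodes $r$ and recomputes $s$. Obtaining a seed from the source itself is an idea of Gabizon, Raz and Shaltiel \cite{GRS,Sh}. Their argument needs spare entropy of at least the length of the seed, which is exactly the loss we want to avoid. We instead take for $T$ a non-malleable two-source extractor, a notion due to Cheraghchi and Guruswami \cite{CG}, and use the construction of Li \cite{Li} as a black box. The main observation is that the Gram matrix of the eavesdropper's states acts on $r$ as a split-state tampering. Non-malleability cancels its off-diagonal entries, and the diagonal gives the ordinary covering bound. To reach all R\'enyi orders in $(1,2]$ we adapt the complex interpolation used by Dupuis \cite{Du} and by Cheng and Gao \cite{ChG}.

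The one-shot problem is also known as leakage-resilient storage \cite{DDV}. The related secret sharing schemes \cite{SV,CKOS,BB} provide threshold reconstruction in addition, and carry at most about $b-t$ message bits. That split-state non-malleability implies a form of secrecy was observed in \cite{ADKO}. We know of no earlier explicit scheme that reaches the leading term $N(b-t)$ with semantic security for fixed $N$, even against classical leakage. No scheme that also tolerates adaptive leakage can do so, by Proposition \ref{prop:converse}.

The constant $C$ depends on the extractor of \cite{Li}, and we do not claim that it is small. We obtain the sharp threshold for $N$ only by a non-explicit argument, which covers classical leakage and memoryless classical-quantum channels (Proposition \ref{prop:random}).

\section{Basic Notations and Definitions}

\subsection{Communication Scenarios}

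Hilbert spaces are finite-dimensional, logarithms are to base $2$, and bit strings are added modulo $2$. Unless stated otherwise, $\E$ is a uniform average. A \textbf{classical-quantum channel} $V$ maps a finite set to density operators. We write $\overline V=\E_xV(x)$.

For a state $\rho$, a positive definite state $\tau$ and $1<p\leq2$, the sandwiched R\'enyi divergence is
\[
\widetilde D_p(\rho\|\tau)=\frac1{p-1}\log\tr\Bigl(\tau^{\frac{1-p}{2p}}\rho\,\tau^{\frac{1-p}{2p}}\Bigr)^p .
\]
We use the following standard facts \cite{MDSFT}. The divergence is additive on tensor products, increases with $p$, and tends to the relative entropy $D$ as $p\to1$. The trace in its definition is jointly convex in $(\rho,\tau)$. If $\tau\geq\sigma/2$, then $\widetilde D_p(\rho\|\tau)\leq\widetilde D_p(\rho\|\sigma)+1$.

The \textbf{R\'enyi radius} of $V$ is
\[
C_p(V)=\inf_{\sigma>0}\max_x\widetilde D_p(V(x)\|\sigma),
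\]
where $\sigma$ ranges over states. It is subadditive under tensor products. If the output consists of $t$ qubits, then $C_p(V)\leq t$. We abbreviate
\[
\Delta_p(y)=2^{-\frac{p-1}{p}y}.
\]
We also need the inner product $\langle X,X'\rangle_\tau=\tr(X^*\tau^{-1/2}X'\tau^{-1/2})$ and its norm. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|X\|_1\leq\|\tau^{-1/4}X\tau^{-1/4}\|_2=\|X\|_\tau .
\end{equation}

A public code transmits elements of $\mathcal X=\bits^b$. As in \cite{BCW}, we regard its encoder as part of the eavesdropper's channel. When the code is used $N$ times, she therefore receives
\[
V_1(x_1)\otimes\dots\otimes V_N(x_N)
\]
for certain classical-quantum channels $V_i$ on $\mathcal X$.

\begin{definition}
A \textbf{seedless security function} is a surjection $f:\mathcal X^N\to\mathcal A$. To send $\alpha\in\mathcal A$, the sender transmits a uniformly chosen element of $f^{-1}(\alpha)$. The eavesdropper's resulting state is $Z(\alpha)$, and we put $\overline Z=\bigotimes_i\overline V_i$. The scheme is \textbf{$\epsilon$-secure} if $\frac12\|Z(\alpha)-Z(\alpha')\|_1\leq\epsilon$ for all $\alpha,\alpha'$.
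\end{definition}

The channels $V_i$ may be chosen with full knowledge of $f$. For $\epsilon$-security it suffices that $\|Z(\alpha)-\overline Z\|_1\leq\epsilon$ for all $\alpha$. By the continuity of conditional entropy \cite{Wi2}, $\epsilon$-security with $\epsilon\le1$ implies, for every distribution of the message $A$,
\begin{equation}\label{eq:chi}
\chi(A;Z)\leq2\epsilon\log|\mathcal A|+(1+\epsilon)\,h_2\bigl(\tfrac{\epsilon}{1+\epsilon}\bigr).
\end{equation}
Here $\chi$ is the Holevo information and $h_2$ the binary entropy.

\subsection{Mosaics and Non-Malleable Extractors}\label{sec:tools}

Let $0<m<b$ and embed $\bits^m$ into $\mathbb F_{2^b}$. For $s_0=(\xi,\xi')\in\mathbb F_{2^b}\times\bits^{b-m}$, let $h_{s_0}(r)$ be the sum of $\xi'$ and the first $b-m$ bits of $\xi r$. The seed $s_0$ has at most $2b$ bits. When it is uniform, the values $h_{s_0}(r)$ are uniform and pairwise independent. Thus $(s_0;r,y)\mapsto y+h_{s_0}(r)$ is the functional form of a mosaic of group divisible designs \cite{WB2}. Its point classes are indexed by $r$, and its blocks of color $\alpha$ are the graphs of the maps $\alpha+h_{s_0}$.

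The second ingredient is the following.

\begin{theorem}[Li \cite{Li}]\label{thm:li}
There is a constant $0<\kappa\leq1/4$ such that for all integers $w\geq1$ and $0\leq d\leq\kappa w$ there is a function $T:\bits^w\times\bits^w\to\bits^d$, computable in time polynomial in $w$, with the following property. Let $A_1,A_2$ be independent, with min-entropies at least $3w/4$ and $w/4$. Let $g_1,g_2:\bits^w\to\bits^w$ be maps, at least one of which has no fixed point. Then
\[
\bigl(T(A_1,A_2),\,T(g_1(A_1),g_2(A_2))\bigr)
\]
is within statistical distance $2^{-\kappa w}$ of $\bigl(U,\,T(g_1(A_1),g_2(A_2))\bigr)$, where $U$ is uniform and independent of $(A_1,A_2)$.
\end{theorem}

This is Theorem 1.11 of \cite{Li} with $\gamma=1/12$, second entropy $w/4$, and truncated output. Small values of $w$ are covered by decreasing $\kappa$, since the case $d=0$ is trivial. From now on
\[
c=\kappa/64 .
\]

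\subsection{Self-Seeded Modular Codes}

Let $1\leq\ell<b$ and $k=b-\ell$. Each codeword will hold $\ell$ bits of local randomness and $k$ message bits. Assume
\begin{equation}\label{eq:N}
N\geq\max\Bigl\{2,\ \frac{4}{c^2}\cdot\frac{k}{\ell}\Bigr\}.
\end{equation}
We first define a seed $s$ and maps $G_i(s,\cdot):\bits^\ell\to\bits^k$.
\begin{itemize}
\item If $k\leq c\ell$, let $s=(e_1,\dots,e_N)$ with $e_i\in\bits^k$, and $G_i(s,r_i)=e_i$.
\item If $k>c\ell$, let $s=(s_0,e_1,\dots,e_N)$ with $e_i\in\bits^{\lfloor c\ell\rfloor}$, and
\[
G_i(s,r_i)=\bigl(e_i,\ h_{s_0}(r_i,e_i)\bigr).
\]
Here $h$ is the family of Section \ref{sec:tools} with $m=\ell+\lfloor c\ell\rfloor$.
\end{itemize}
Put $w=\lceil N/2\rceil\ell$. In the second case, $2b\leq4k/c\leq cN\ell$ by (\ref{eq:N}). So in both cases the length $d$ of $s$ satisfies
\begin{equation}\label{eq:d}
d\leq2cN\ell\leq\kappa w/16 .
\end{equation}
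For $r=(r_1,\dots,r_N)$, let $T(r)\in\bits^d$ be the value of the extractor on the first $\lceil N/2\rceil$ components and the last $\lfloor N/2\rfloor$ components. The second argument is padded with zeros if $N$ is odd.

\begin{definition}\label{def:f}
Write $x_i=(r_i,y_i)\in\bits^\ell\times\bits^k$. The \textbf{self-seeded security function} $f:\mathcal X^N\to\bits^{Nk}$ is
\[
f(x_1,\dots,x_N)=\bigl(y_i+G_i(T(r),r_i)\bigr)_{i=1}^N .
\]
\end{definition}

To encode $\alpha=(\alpha_1,\dots,\alpha_N)$, the sender draws $r$ uniformly and sets $y_i=\alpha_i+G_i(T(r),r_i)$. Both directions take time polynomial in $Nb$. The extractor never has to be inverted.

\section{Main Results}

We first prove two lemmas on the splitting of a state. We then show that the seed $T(r)$ is as good as an independent secret seed, and deduce the security bound. The number of codewords and the secrecy rate are treated afterwards.

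In all proofs of bounds under a hypothesis $C_p(V)\leq t$, we may assume that $p<2$ and that some $\sigma>0$ satisfies $\max_x\widetilde D_p(V(x)\|\sigma)\leq t$. Indeed, $C_p$ increases with $p$, and our bounds are continuous in $p$ and $t$.

\subsection{Splitting the Eavesdropper's States}

Fix $1<p<2$ and a positive definite state $\tau$. Put $\mu=p-1$ and $\nu=1-p/2$. For a state $\rho$ and complex $z$ with $-\nu\leq\Re z\leq\mu$, define
\[
Y=\tau^{-\frac{\mu}{2p}}\rho\,\tau^{-\frac{\mu}{2p}},\qquad
\rho^{[z]}=\tau^{\frac{\mu-z}{2p}}\,Y^{1+z}\,\tau^{\frac{\mu-z}{2p}},
\]
with $0^{1+z}=0$. This family is holomorphic and bounded on the strip, and $\rho^{[0]}=\rho$. If $\tau=\tau_1\otimes\tau_2$, then
\begin{equation}\label{eq:tensor}
(\rho_1\otimes\rho_2)^{[z]}=\rho_1^{[z]}\otimes\rho_2^{[z]} .
\end{equation}

\begin{lemma}\label{lem:split}
Let $m,t\geq0$ and $\delta=\Delta_p(m-t)$. Every state with $\widetilde D_p(\rho\|\tau)\leq t$ can be written as $\rho=\rho^\sharp+\rho^\flat$, where
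\[
\|\rho^\sharp\|_1\leq\delta,\qquad\|\rho^\flat\|_\tau\leq2^{m/2}\delta .
\]
If $t\leq m$ and $0<\theta\leq\nu$, then $\rho^\flat=\int\rho^{[z]}\,d\omega(z)$ for a complex measure $\omega$ on the line $\Re z=-\theta$. This measure does not depend on $\rho$, and its total variation is at most $2^{m\theta}\nu/\theta$.
\end{lemma}

\begin{proof}
Imaginary powers of $\tau$ are unitary, and $(\mu+\nu)/(2p)=1/4$. Hence
\[
\|\rho^{[z]}\|_1=\tr Y^p\quad(\Re z=\mu),\qquad
\|\rho^{[z]}\|_\tau^2=\tr Y^p\quad(\Re z=-\nu).
\]
By assumption $\tr Y^p\leq2^{\mu t}$. Let
\[
\lambda=2^{(\mu t+m)/p},\qquad\psi(z)=\frac{4\mu\nu}{z(2\mu-z)(2\nu+z)} .
\]
The only pole of $\psi$ in the strip is at $0$, with residue $1$. Integrating upwards, set
\[
\rho^\sharp=\frac1{2\pi i}\int_{\Re z=\mu}\psi(z)\lambda^{-z}\rho^{[z]}\,dz,\qquad
\rho^\flat=-\frac1{2\pi i}\int_{\Re z=-\theta}\psi(z)\lambda^{-z}\rho^{[z]}\,dz .
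\]
The residue theorem gives $\rho=\rho^\sharp+\rho^\flat$. In particular, $\rho^\flat$ does not depend on $\theta\in(0,\nu]$.

For $z=\mu+iy$ we have $|\psi(z)|\leq2\mu/(\mu^2+y^2)$. For $z=-\theta+iy$ we have $|\psi(z)|\leq2\nu/(\theta^2+y^2)$. Thus $\frac1{2\pi}\int|\psi|\,dy$ is at most $1$ on the first line and at most $\nu/\theta$ on the second. Taking $\theta=\nu$, we obtain
\[
\|\rho^\sharp\|_1\leq\lambda^{-\mu}2^{\mu t}=\delta,\qquad
\|\rho^\flat\|_\tau\leq\lambda^{\nu}2^{\mu t/2}=2^{m/2}\delta .
\]
The last assertion follows because $\lambda\leq2^m$ when $t\leq m$.
\end{proof}

We will use the line $\Re z=-\nu$ for the diagonal of a Gram matrix, and a line close to the imaginary axis for its other entries. The next lemma controls those entries.

\begin{lemma}\label{lem:row}
Let $\rho$ and $(\rho_a)_a$ be states with $\E_a\rho_a\leq\Lambda\tau$, where $\Lambda\geq1$. If $\Re z=\Re z'=-\theta$ with $0<\theta\leq\nu$, then
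\[
\E_a\bigl|\langle\rho^{[z]},\rho_a^{[z']}\rangle_\tau\bigr|\leq\Lambda .
\]
\end{lemma}

\begin{proof}
Let $\gamma=1-\theta$. Denote the eigenvalues of $Y$ and $\tau$ by $y_i$ and $q_j$, and the squared overlaps of their eigenvectors by $o_{ij}$. H\"older's inequality gives
\begin{equation}\label{eq:trace}
\tr\rho^{[-\theta]}=\sum_{i,j}o_{ij}\bigl(y_iq_j^{\mu/p}\bigr)^\gamma q_j^{1-\gamma}
\leq(\tr\rho)^\gamma(\tr\tau)^{1-\gamma}=1 .
\end{equation}
Let $Y_a$ be the operator $Y$ belonging to $\rho_a$. Then $\E_aY_a\leq\Lambda\tau^{1/p}$. The $\gamma$-th power is operator concave and operator monotone, so $\E_aY_a^\gamma\leq\Lambda\tau^{\gamma/p}$. Hence
\begin{equation}\label{eq:dom}
\E_a\rho_a^{[-\theta]}\leq\Lambda\tau .
\end{equation}

Write $\rho^{[z]}=AB^*$ with
\[
A=\tau^{\frac{\mu-z}{2p}}Y^{\frac{1+z}2},\qquad B=\tau^{\frac{\mu-\bar z}{2p}}Y^{\frac{1+\bar z}2},
\]
and likewise $\rho_a^{[z']}=A_aB_a^*$. The operators $AA^*$ and $BB^*$ are conjugates of $\rho^{[-\theta]}$ by imaginary powers of $\tau$. By (\ref{eq:trace}), they have trace at most $1$. In the same way, (\ref{eq:dom}) shows that $\E_aA_aA_a^*$ and $\E_aB_aB_a^*$ are at most $\Lambda\tau$. By the Cauchy--Schwarz inequality,
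\begin{align*}
\bigl|\langle AB^*,A_aB_a^*\rangle_\tau\bigr|
&=\bigl|\tr\bigl((A^*\tau^{-1/2}A_a)(B_a^*\tau^{-1/2}B)\bigr)\bigr|\\
&\leq\tfrac12\langle AA^*,A_aA_a^*\rangle_\tau+\tfrac12\langle BB^*,B_aB_a^*\rangle_\tau .
\end{align*}
Now average over $a$. The inner product of positive semidefinite operators is nonnegative, and $\langle X,\tau\rangle_\tau=\tr X$ for $X\geq0$. The claim follows.
\end{proof}

Lemma \ref{lem:split} also gives a short proof of the covering bound for seeded mosaics. Up to its constant, this bound is known (cf.\ \cite{Du,ChG}).

\begin{lemma}\label{lem:seeded}
Let $V$ be a channel on $\bits^m\times\bits^j$ with $C_p(V)\leq t$, where $1<p\leq2$. Let $h:\bits^m\to\bits^j$ be a random map with uniform, pairwise independent values. Then
\[
\E_h\bigl\|\E_rV(r,h(r))-\overline V\bigr\|_1\leq3\Delta_p(m-t).
\]
\end{lemma}

\begin{proof}
Split all output states by Lemma \ref{lem:split}, with $\tau=\sigma$. The $\sharp$-parts contribute at most $2\delta$. The $2^m$ random vectors $V(r,h(r))^\flat-\E_yV(r,y)^\flat$ are centered and pairwise independent. Each has mean squared $\tau$-norm at most $2^m\delta^2$, so their average has mean squared $\tau$-norm at most $\delta^2$. Apply (\ref{eq:holder}).
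\end{proof}

\subsection{Semantic Security by Self-Seeded Mosaics}

Let $w/2\leq w'\leq w$ and $d\leq\kappa w/16$. Put $\mathcal R_1=\bits^w$, $\mathcal R_2=\bits^{w'}$ and $\mathcal S=\bits^d$. We regard $\mathcal R_2$ as a subset of $\bits^w$ by padding. For $r=(a_1,a_2)\in\mathcal R_1\times\mathcal R_2$ and $s\in\mathcal S$, let
\[
\phi_s(r)=\one\{T(r)=s\}-\frac1{|\mathcal S|} .
\]
Note that $|\phi_s(r)|\leq1$ and $\sum_s|\phi_s(r)|\leq2$.

\begin{lemma}\label{lem:nm}
For $j=1,2$, let $K_j:\mathcal R_j\times\mathcal R_j\to\mathbb C$ satisfy $\E_{a'}|K_j(a,a')|\leq\Lambda$ for all $a$. Then for all $s,s'$,
\[
\Bigl|\E_{r,r'}\,\one\{r\neq r'\}\,K_1(a_1,a_1')K_2(a_2,a_2')\,\phi_s(r)\phi_{s'}(r')\Bigr|\leq64\,\Lambda^2\,2^{-\kappa w}.
\]
\end{lemma}

\begin{proof}
Write $\one\{r\neq r'\}=\one\{a_1\neq a_1'\}+\one\{a_1=a_1'\}\one\{a_2\neq a_2'\}$ and absorb the indicators into the kernels. Then decompose each kernel into the positive and negative parts of its real and imaginary parts. This gives $32$ terms. In each of them both kernels are nonnegative and satisfy the hypothesis, and one of them vanishes on the diagonal. We bound such a term by $2\Lambda^22^{-\kappa w}$.

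Choose independent random partial maps $g_j$ on $\mathcal R_j$. Let $g_j(a)=a'$ with probability $K_j(a,a')/(\Lambda|\mathcal R_j|)$, and leave $g_j(a)$ undefined with the remaining probability. If $\mathcal D_j$ is the domain of $g_j$, the term equals $\Lambda^2$ times the expectation, over $g_1,g_2$, of
\begin{equation}\label{eq:tamper}
\E_{a_1,a_2}\,\one\{a_1\in\mathcal D_1,\ a_2\in\mathcal D_2\}\,\phi_s(a_1,a_2)\,\phi_{s'}(g_1(a_1),g_2(a_2)).
\end{equation}

Fix $g_1,g_2$. If some $\mathcal D_j$ has density below $2^{-w/4}$ in $\mathcal R_j$, then (\ref{eq:tamper}) has modulus at most $2^{-w/4}\leq2^{-\kappa w}$. Otherwise, the uniform distributions on $\mathcal D_1$ and $\mathcal D_2$ have min-entropies at least $3w/4$ and $w/4$. One of the partial maps has no fixed point, and we extend both to $\bits^w$ without creating any. So Theorem \ref{thm:li} applies. Replacing $T(a_1,a_2)$ in the factor $\phi_s$ by an independent uniform string makes the expectation zero. Hence (\ref{eq:tamper}) has modulus at most $2\cdot2^{-\kappa w}$.
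\end{proof}

The next proposition is the central step. The length of the seed does not appear in its main term.

\begin{proposition}\label{prop:self}
Let $1<p\leq2$. For $j=1,2$, let $\Phi_j$ be a classical-quantum channel on $\mathcal S\times\mathcal R_j$ with $C_p(\Phi_j)\leq t_j$. Put $\Phi(s,r)=\Phi_1(s,a_1)\otimes\Phi_2(s,a_2)$. Then
\[
\bigl\|\E_r\Phi(T(r),r)-\E_{s,r}\Phi(s,r)\bigr\|_1
\leq8\,\Delta_p(w+w'-t_1-t_2)+\frac{128}{\kappa}\,2^{-\kappa w/4}.
\]
\end{proposition}

\begin{proof}
Let $\sigma_j$ witness the bound on $C_p(\Phi_j)$. Set
\[
\tau_j=\tfrac12\bigl(\sigma_j+\overline\Phi_j\bigr),\qquad\tau=\tau_1\otimes\tau_2,\qquad m=w+w',\qquad t=t_1+t_2+2 .
\]
Then $\widetilde D_p(\Phi(s,r)\|\tau)\leq t$ for all $s,r$. Moreover, for every single seed $s$,
\begin{equation}\label{eq:Lambda}
\E_a\Phi_j(s,a)\leq|\mathcal S|\,\overline\Phi_j\leq\Lambda\tau_j,\qquad\Lambda=2|\mathcal S| .
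\end{equation}
Let $\delta=\Delta_p(m-t)$, so that $\delta\leq2\Delta_p(m-t_1-t_2)$. If $t>m$, the asserted bound exceeds $2$ and there is nothing to prove. So assume $t\leq m$, and split every $\Phi(s,r)$ by Lemma \ref{lem:split}.

The operator to be bounded is
\[
X=\E_r\sum_s\phi_s(r)\Phi(s,r)=X^\sharp+X^\flat,
\]
where $X^\sharp$ and $X^\flat$ collect the respective parts. We have $\|X^\sharp\|_1\leq2\delta$ and
\begin{equation}\label{eq:gram}
\|X^\flat\|_\tau^2=\E_{r,r'}\sum_{s,s'}\phi_s(r)\phi_{s'}(r')\,\bigl\langle\Phi(s,r)^\flat,\Phi(s',r')^\flat\bigr\rangle_\tau .
\end{equation}
The terms with $r=r'$ sum to
\[
2^{-m}\,\E_r\Bigl\|\sum_s\phi_s(r)\Phi(s,r)^\flat\Bigr\|_\tau^2\leq4\delta^2 .
\]

For the terms with $r\neq r'$, use the integral representation of Lemma \ref{lem:split} with $\theta=\kappa\nu/8$. Since $\theta\leq\kappa/16$ and $m\leq2w$, the measure $\omega$ has total variation at most $(8/\kappa)2^{\kappa w/8}$. By (\ref{eq:tensor}), the inner product in (\ref{eq:gram}) equals
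\[
\iint K_1(a_1,a_1')\,K_2(a_2,a_2')\;d\overline\omega(z)\,d\omega(z'),
\]
where the kernels, which depend on $s,s',z,z'$, are
\[
K_j(a,a')=\bigl\langle\Phi_j(s,a)^{[z]},\Phi_j(s',a')^{[z']}\bigr\rangle_{\tau_j}.
\]
Lemma \ref{lem:row} and (\ref{eq:Lambda}) give $\E_{a'}|K_j(a,a')|\leq\Lambda$ for every $a$. We apply Lemma \ref{lem:nm} for each $s,s',z,z'$. Since $|\mathcal S|^4\leq2^{\kappa w/4}$, the terms with $r\neq r'$ contribute at most
\[
\frac{64}{\kappa^2}\,2^{\kappa w/4}\cdot|\mathcal S|^2\cdot64\,(2|\mathcal S|)^2\,2^{-\kappa w}
\leq\frac{2^{14}}{\kappa^2}\,2^{-\kappa w/2}.
\]
By (\ref{eq:holder}), we conclude that $\|X\|_1\leq4\delta+(128/\kappa)2^{-\kappa w/4}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $1\leq\ell<b$, let $N$ satisfy (\ref{eq:N}), and let $f:\bits^{Nb}\to\bits^{N(b-\ell)}$ be the function of Definition \ref{def:f}. Let $1<p\leq2$, and let $V_1,\dots,V_N$ be any classical-quantum channels on $\bits^b$ with $C_p(V_i)\leq t_i$. Then for every message $\alpha$,
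\begin{equation}\label{eq:main}
\|Z(\alpha)-\overline Z\|_1\leq
8\,\Delta_p\Bigl(N\ell-\sum_{i=1}^Nt_i\Bigr)
+5\sum_{i=1}^N\Delta_p\bigl((1+c)\ell-t_i\bigr)
+\frac2c\,2^{-cN\ell}.
\end{equation}
\end{theorem}

\begin{proof}
Replacing $V_i(r_i,y_i)$ by $V_i(r_i,y_i+\alpha_i)$ changes neither $C_p(V_i)$ nor $\overline V_i$. So we may assume $\alpha=0$.

Let $\Phi_1$ be the tensor product of the states $V_i(r_i,G_i(s,r_i))$ over $i\leq\lceil N/2\rceil$, and let $\Phi_2$ be the product over the remaining $i$. Their radii sum to at most $\sum_it_i$, and $Z(0)=\E_r\Phi(T(r),r)$. Put $Z'=\E_{s,r}\Phi(s,r)$.

We apply Proposition \ref{prop:self} with $w=\lceil N/2\rceil\ell$ and $w'=\lfloor N/2\rfloor\ell$. This is allowed by (\ref{eq:d}) and $N\geq2$. Since $128/\kappa=2/c$ and $\kappa w/4\geq cN\ell$, the distance $\|Z(0)-Z'\|_1$ is at most the sum of the first and third terms of (\ref{eq:main}).

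It remains to compare $Z'$ with $\overline Z$. If $k\leq c\ell$, the inputs $(r_i,e_i)$ are uniform and independent, so $Z'=\overline Z$. Otherwise
\[
Z'=\E_{s_0}\bigotimes_iZ_{i,s_0},\qquad
Z_{i,s_0}=\E_{r_i,e_i}V_i\bigl(r_i,e_i,h_{s_0}(r_i,e_i)\bigr).
\]
Replacing one tensor factor at a time and using Lemma \ref{lem:seeded}, we get
\[
\|Z'-\overline Z\|_1\leq\sum_i\E_{s_0}\|Z_{i,s_0}-\overline V_i\|_1
\leq3\sum_i\Delta_p\bigl(\ell+\lfloor c\ell\rfloor-t_i\bigr).
\]
Removing the rounding costs a factor of at most $\sqrt2$, and $3\sqrt2\leq5$.
\end{proof}

\begin{remark}
Lemma \ref{lem:seeded}, applied to all $N$ codewords jointly, gives $3\Delta_p(N\ell-\sum_it_i)$ for a mosaic with a free seed. The other two terms of (\ref{eq:main}) remain exponentially small in $\ell$ even when $t_i=\ell$.
\end{remark}

\begin{corollary}\label{cor:qubits}
Let $1\leq t<b$ be integers, let $N\geq\max\{2,\,4c^{-2}(b-t)/t\}$, and let $(4N/c)2^{-ct/2}\leq\epsilon<1$. There is a seedless security function, with polynomial-time evaluation and randomized inverse, which is $\epsilon$-secure against all channels $V_1,\dots,V_N$ with $t$-qubit outputs and satisfies
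\[
\log|\mathcal A|\geq N(b-t)-2\log(1/\epsilon)-N-8 .
\]
\end{corollary}

\begin{proof}
Take $p=2$ and $\ell=t+\lceil\frac2N\log(16/\epsilon)\rceil$. If $\ell\geq b$, a single message meets the claimed size. Otherwise Theorem \ref{thm:main} applies. The first term of (\ref{eq:main}) is at most $\epsilon/2$. The other two sum to at most $(5N+2/c)2^{-ct/2}\leq(2N/c)2^{-ct/2}\leq\epsilon/2$.
\end{proof}

\subsection{The Number of Codewords}

The following converse uses only classical eavesdroppers. It holds for every stochastic encoder from whose output the message can be recovered.

\begin{proposition}\label{prop:converse}
Let the messages $\alpha\in\mathcal A$ be encoded by distributions on $\mathcal X^N$ with disjoint supports. Let $1\leq t\leq b$ be an integer and $\epsilon<1$. If the scheme is $\epsilon$-secure against all maps $V_i:\mathcal X\to\bits^t$, then
\[
\log|\mathcal A|\leq\min\{N(b-t),\ (N-1)b\}+\log\tfrac1{1-\epsilon}.
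\]
If it remains $\epsilon$-secure when $V_N$ may depend on the outputs of $V_1,\dots,V_{N-1}$, then
\[
\log|\mathcal A|\leq(N-1)(b-t)+\log\tfrac1{1-\epsilon}.
\]
\end{proposition}

\begin{proof}
Let $B_\alpha$ be the support for $\alpha$. Let $\pi$ be a map on $\mathcal X^N$ with fibers of size $2^j$. Suppose that for each $\alpha$ some allowed eavesdropper can decide whether $\pi(x)\in\pi(B_\alpha)$. This event is certain under $\alpha$, so it has probability at least $1-\epsilon$ under a fixed message $\alpha_0$. Each value of $\pi$ lies in at most $2^j$ of the sets $\pi(B_\alpha)$. Summing over $\alpha$ gives $(1-\epsilon)|\mathcal A|\leq2^j$.

For $j=N(b-t)$, let $\pi$ list the first $t$ bits of every codeword. For $j=(N-1)b$, let $\pi(x)=x_1$, and let $V_1$ output the indicator of the event. For $j=(N-1)(b-t)$, let $\pi$ list $x_N$ and the first $t$ bits of every other codeword. Here the first $N-1$ channels output these bits, and $V_N$ outputs the indicator.
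\end{proof}

Thus, for fixed $N$ and $t/b$, a message length of $N(b-t)-o(b)$ forces $N-1\geq(b-t)/t$. The second assertion shows that the product assumption in Theorem \ref{thm:main} cannot be relaxed to adaptive leakage.

If the eavesdropper's states come from a known finite family, a standard random choice of the security function attains the sharp threshold.

\begin{proposition}\label{prop:random}
Let $\mathcal F$ be a finite set of at least two states with $\widetilde D_p(\rho\|\sigma)\leq t$ for all $\rho\in\mathcal F$, where $1<p\leq2$. For all $N\geq1$ and $1\leq\ell<b$ there is a seedless security function with $N(b-\ell)$ output bits such that, for all $V_i:\mathcal X\to\mathcal F$ and all $\alpha$,
\[
\|Z(\alpha)-\overline Z\|_1\leq3\Delta_p\bigl(N(\ell-t)\bigr)+2\sqrt{N\,2^{b-N\ell}\log|\mathcal F|}\,.
\]
\end{proposition}

\begin{proof}
Let $f(r,y)=y+g(r)$ for a uniformly random map $g:\bits^{N\ell}\to\bits^{N(b-\ell)}$. The class of channels is closed under translations, so it suffices to treat $\alpha=0$. For fixed channels, Lemma \ref{lem:seeded} bounds the expected distance by the first term. Changing one value of $g$ changes the distance by at most $2^{1-N\ell}$. By McDiarmid's inequality, it exceeds its mean by $\eta$ with probability at most $e^{-\eta^22^{N\ell}/2}$. Let $\eta$ be the second term, and take a union bound over the $|\mathcal F|^{N2^b}$ tuples of channels.
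\end{proof}

For classical $t$-bit leakage we have $\log|\mathcal F|=t$. Choosing $\ell$ slightly above $\max\{t,b/N\}$ shows that the first bound of Proposition \ref{prop:converse} is tight up to $o(b)$, for fixed $N$ and fixed $\epsilon>0$.

\subsection{Secrecy Rate}

Let $(W,V)$ be a memoryless classical-quantum wiretap channel with finite input alphabet $\mathcal U$, where $W$ leads to the legitimate receiver. Fix a positive definite state $\sigma$ and a number $I>0$. We call a public code of length $n$ \textbf{admissible} if every word $u^n$ that its possibly stochastic encoder can emit satisfies
\[
\frac1n\sum_{j=1}^nD(V(u_j)\|\sigma)\leq I .
\]
Two choices matter. In both we restrict the output space to the support of $\sigma$.
\begin{itemize}
\item If $I$ is the Holevo capacity $C(V)$ and $\sigma$ is the optimal average output, then every public code is admissible.
\item Let $P$ be an input distribution, restrict $\mathcal U$ to its support, and let $\sigma=\sum_uP(u)V(u)$. If $I>\chi(P;V)$, then all codes whose word types are sufficiently close to $P$ are admissible.
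\end{itemize}

\begin{corollary}\label{cor:rate}
Let $R>I>0$ and $N=\max\{2,\lceil4c^{-2}(R-I)/I\rceil\}$. There is $\beta>0$, depending only on $V,\sigma,I$, with the following property. For $0<\delta\leq1$ put $b=\lfloor nR\rfloor$ and $\ell=\lceil n(I+\delta)\rceil$, and suppose $\ell<b$. Then the function of Definition \ref{def:f} turns every admissible public code with $2^b$ messages and maximal error $P_e$ into a wiretap code of length $Nn$ without common randomness. This code has rate at least $R-I-\delta-2/n$ and maximal error at most $NP_e$, and it satisfies
\[
\max_\alpha\|Z(\alpha)-\overline Z\|_1\leq\frac{2N}{c}\,2^{-\beta n\delta^2}.
\]
\end{corollary}

\begin{proof}
The receiver decodes the $N$ codewords separately and applies $f$. This gives the rate and the error bound.

For each $u$, the map $p\mapsto\widetilde D_p(V(u)\|\sigma)$ extends smoothly to $[1,2]$. So there is $K\geq1$ with
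\[
\widetilde D_p(V(u)\|\sigma)\leq D(V(u)\|\sigma)+K(p-1)
\]
for all $u$ and $p$. By additivity and convexity, the public encoder followed by $V^{\otimes n}$ has radius at most $t=n(I+K(p-1))$. Take $p=1+\delta/(2K)$. Then $\ell-t\geq n\delta/2$ and $\Delta_p(\ell-t)\leq2^{-n\delta^2/(8K)}$. Condition (\ref{eq:N}) holds, and $8+5N+2/c\leq2N/c$. Theorem \ref{thm:main} gives the claim with $\beta=\min\{1/(8K),cI\}$.
\end{proof}

By (\ref{eq:chi}), the Holevo leakage also tends to zero exponentially, uniformly over the message distributions. Reliable constant-composition codes exist at all rates below $\chi(P;W)$ \cite{Wi1}. If $\chi(P;W)>\chi(P;V)>0$, we therefore achieve every semantic secrecy rate below
\[
\chi(P;W)-\chi(P;V)
\]
with $N=O(\chi(P;W)/\chi(P;V))$ codewords, however small the gap. The same applies after blocking channel uses and adding a prefix channel, as in the capacity formula of \cite{CWY,De}. The number $N$ then depends on the chosen ensemble.

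In comparison, a scheme that spends one codeword on the seed needs $\Omega(1/\delta)$ codewords to come within $\delta$ of this rate. Self-seeding removes this factor from the total block length.

\begin{remark}
Close to the threshold, the leakage exponent is preserved as well. Take an arbitrary public code, $\ell=\lceil nR_0\rceil<b$, and $N$ satisfying (\ref{eq:N}). Suppose $0<R_0-C(V)\leq cR_0/N$. If $C_p(V)\leq R_0$, then
\[
N(R_0-C_p(V))\leq cR_0\leq(1+c)R_0-C_p(V).
\]
Theorem \ref{thm:main} with $t_i=nC_p(V)$ now yields
\[
\max_\alpha\|Z(\alpha)-\overline Z\|_1\leq\frac{2N}c\,2^{-Nn\,\sup_{1<p\leq2}\frac{p-1}p(R_0-C_p(V))}.
\]
This is the random-coding exponent of \cite{ChG} over all $Nn$ channel uses. The R\'enyi radius replaces the R\'enyi information because the public code is arbitrary.
\end{remark}

\section{Further Remark}

It remains open whether explicit functions can reach the sharp threshold $N\geq b/t$. It is also open whether any function reaches it against all quantum channels of bounded radius, since the union bound in Proposition \ref{prop:random} requires a small family of states.

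By Proposition \ref{prop:converse}, one codeword of an arbitrary public code carries essentially no secret message without a seed. This changes if the public code is linear and the channel is symmetric. The following example combines Lemma \ref{lem:split} with masking by small-bias sets, a method of Dodis and Smith \cite{DS} that Fehr and Schaffner \cite{FS} extended to quantum side information.

\begin{example}
Suppose that $V(x)=U_xV(0)U_x^*$ for a projective unitary representation $U$ of $\mathbb F_2^b$, and that $C_p(V)\leq t$. Such covariance holds when a binary linear code is followed by copies of a channel whose two output states are exchanged by a unitary involution.

Let $k=b-\ell\geq1$ and $J=\lceil k/\ell\rceil$. For $r\in\mathbb F_{2^\ell}$, let $g(r)$ consist of the first $k$ bits of $(r^3,r^5,\dots,r^{2J+1})$. We claim that $f(r,y)=y+g(r)$, used with $N=1$, satisfies
\[
\|Z(\alpha)-\overline V\|_1\leq(2J+2)\,\Delta_p(\ell-t)\qquad\text{for all }\alpha .
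\]

By convexity, we may choose the reference state $\tau$ invariant under $U$. Apply Lemma \ref{lem:split} with $m=\ell$. The $\sharp$-parts contribute at most $2\delta$. The integral formula shows that $V(x)^\flat=U_xV(0)^\flat U_x^*$, so $\langle V(x)^\flat,V(x')^\flat\rangle_\tau$ depends only on $x+x'$. The Fourier coefficients of $x\mapsto V(x)^\flat$ are therefore orthogonal, and their squared norms sum to at most $2^\ell\delta^2$.

On $f^{-1}(\alpha)$, a nontrivial character of $\mathbb F_2^b$ equals $\pm(-1)^{\mathrm{Tr}\,Q(r)}$, where $\mathrm{Tr}$ is the field trace and $Q$ is a polynomial of odd degree at most $2J+1$. By the Weil bound \cite[Theorem 5.38]{LN}, its average has modulus at most $2J\,2^{-\ell/2}$. Hence the $\flat$-parts contribute at most $2J\delta$, which proves the claim.
\end{example}

\begin{thebibliography}{99}
\bibitem{ADKO} D. Aggarwal, S. Dziembowski, T. Kazana, M. Obremski, Leakage-resilient non-malleable codes, TCC 2015.
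\bibitem{BT} M. Bellare, S. Tessaro, Polynomial-time, semantically-secure encryption achieving the secrecy capacity, arXiv:1201.3160.
\bibitem{BTV} M. Bellare, S. Tessaro, A. Vardy, Semantic security for the wiretap channel, CRYPTO 2012.
\bibitem{BB} T. Bergamaschi, N. G. Boddu, On split-state quantum tamper detection and non-malleability, arXiv:2311.16009.
\bibitem{BCDFW} H. Boche, M. Cai, C. Deppe, R. Ferrara, M. Wiese, Semantic security for quantum wiretap channels, arXiv:2001.05719.
\bibitem{BCW} H. Boche, M. Cai, M. Wiese, Mosaics of combinatorial designs for semantic security on quantum wiretap channels, arXiv:2202.05314.
\bibitem{CWY} N. Cai, A. Winter, R. W. Yeung, Quantum privacy and quantum wiretap channels, Probl. Inf. Transm. 40, 2004.
\bibitem{CKOS} N. Chandran, B. Kanukurthi, S. L. B. Obbattu, S. Sekar, Short leakage resilient and non-malleable secret sharing schemes, CRYPTO 2022.
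\bibitem{ChG} H.-C. Cheng, L. Gao, Error exponent and strong converse for quantum soft covering, arXiv:2202.10995.
\bibitem{CG} M. Cheraghchi, V. Guruswami, Non-malleable coding against bit-wise and split-state tampering, arXiv:1309.1151.
\bibitem{DDV} F. Dav\`i, S. Dziembowski, D. Venturi, Leakage-resilient storage, SCN 2010.
\bibitem{De} I. Devetak, The private classical capacity and quantum capacity of a quantum channel, IEEE Trans. Inf. Theory 51, 2005.
\bibitem{DS} Y. Dodis, A. Smith, Correcting errors without leaking partial information, STOC 2005.
\bibitem{Du} F. Dupuis, Privacy amplification and decoupling without smoothing, IEEE Trans. Inf. Theory 69, 2023.
\bibitem{FS} S. Fehr, C. Schaffner, Randomness extraction via $\delta$-biased masking in the presence of a quantum attacker, TCC 2008.
\bibitem{GRS} A. Gabizon, R. Raz, R. Shaltiel, Deterministic extractors for bit-fixing sources by obtaining an independent seed, SIAM J. Comput. 36, 2006.
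\bibitem{HMW} E. H\"anggi, I. M\'endez Veiga, L. Wang, Security for adversarial wiretap channels, arXiv:2404.01760.
\bibitem{HM} M. Hayashi, R. Matsumoto, Secure multiplex coding with dependent and non-uniform multiple messages, IEEE Trans. Inf. Theory 62, 2016.
\bibitem{Li} X. Li, Two source extractors for asymptotically optimal entropy, and (many) more, FOCS 2023; arXiv:2303.06802.
\bibitem{LN} R. Lidl, H. Niederreiter, Finite Fields, 2nd ed., Cambridge University Press, 1997.
\bibitem{MDSFT} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr, M. Tomamichel, On quantum R\'enyi entropies: a new generalization and some properties, J. Math. Phys. 54, 2013.
\bibitem{Sh} R. Shaltiel, How to get more mileage from randomness extractors, Random Struct. Algorithms 33, 2008.
\bibitem{SV} A. Srinivasan, P. N. Vasudevan, Leakage resilient secret sharing and applications, CRYPTO 2019.
\bibitem{TV} H. Tyagi, A. Vardy, Universal hashing for information theoretic security, arXiv:1412.4958.
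\bibitem{WB1} M. Wiese, H. Boche, Semantic security via seeded modular coding schemes and Ramanujan graphs, arXiv:1811.07798.
\bibitem{WB2} M. Wiese, H. Boche, Mosaics of combinatorial designs for information-theoretic security, arXiv:2102.00983.
\bibitem{Wi1} A. Winter, Coding theorem and strong converse for quantum channels, IEEE Trans. Inf. Theory 45, 1999.
\bibitem{Wi2} A. Winter, Tight uniform continuity bounds for quantum entropies, Commun. Math. Phys. 347, 2016.
\bibitem{Wyn} A. D. Wyner, The wire-tap channel, Bell Syst. Tech. J. 54, 1975.
\end{thebibliography}

\end{document}
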